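# HOW OFTEN MUST THE COLUMN GENERATION SUBPROBLEM BE SOLVED EXACTLY IN GREEDY COVERING?

Claude

*Autonomous unpublished manuscript*

**Abstract.** – *When the columns of an integer covering problem with $m$ rows are generated by an $\alpha$-approximation algorithm, the logarithmic worst-case ratio of the greedy heuristic is multiplied by $\alpha$. We ask how many exact, or merely more accurate, solutions of the subproblem are needed to remove this factor. Fix $\alpha>\beta\ge 1$. Assume that the subproblem accepts row weights and caps on the coefficients, that it may be solved any number of times within a factor $\alpha$ and at most $q\ge1$ times within a factor $\beta$, and that only generated columns may be used. We prove that the best possible worst-case ratio is*

$$\max\Big\{\beta\ln m,\ \ \alpha\ln m-\frac{\alpha(\alpha-\beta)}{\alpha-1}\ln q\Big\}+O(\ln\ln m).$$

*Thus $m^{1-1/\alpha+o(1)}$ accurate solutions suffice for the ratio $(\beta+o(1))\ln m$, and this exponent is optimal for every $\beta$. With the unweighted subproblem of the classical greedy heuristic, $m^{1-o(1)}$ are needed. We also obtain the corresponding formula for sparse columns.*

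Keywords: integer programming; covering problems; column generation; heuristic pricing; worst-case analysis.

## 1. INTRODUCTION

Consider a feasible covering problem

$$\begin{array}{ll}\text{minimize} & cx\\ \text{s.t.} & Ax\ge b\\ & x\in\mathbf Z_+^n\end{array}\qquad (P)$$

where $A\in\mathbf Z_+^{m\times n}$, the costs $c_j$ are positive and the demands $b_i$ are positive integers. We are interested in models whose columns are too numerous to be listed, such as the cutting stock model of Gilmore and Gomory [9]. Columns are then obtained one at a time from a subproblem. Given *weights* $u\in\mathbb R_+^m$ and *caps* $t\in\mathbb R^m$ with $0\le t\le b$, let

$$G_j(u,t)=\sum_{i=1}^m u_i\min(a_{ij},t_i),$$

and call $G_j(u,t)/c_j$ the *density* of column $j$. An *$\alpha$-oracle* answers the call $(u,t)$ with a column, together with its entries and its cost, whose density is at least $1/\alpha$ times the largest one. Greedy heuristics use unit weights and take the residual demands as caps. Linear programming methods take dual prices as weights.

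Crama and van de Klundert [4] analysed the greedy heuristic driven by an $\alpha$-oracle. Extending results of Chvátal [3], Dobson [6] and Simon [12], they showed that its worst-case ratio is $\alpha H(A_{\max})$, where $A_{\max}$ is the largest column sum and $H(d)=1+1/2+\dots+1/d$. Later work removed the dependence on the size of the entries. Suppose that each column has at most $\Delta$ nonzero entries. A fractional solution can then be rounded at the loss of a factor $\ln\Delta+\ln\ln\Delta+O(1)$ (Chekuri and Quanrud [1]; *see* also Chen, Harris and Srinivasan [2]). Solving the relaxation with an $\alpha$-oracle and rounding it therefore gives a ratio whose leading term is $\alpha\ln\Delta$.

In all these bounds a single routine generates the columns. Implementations often have two: a fast heuristic, and an expensive exact method which is called when the heuristic finds nothing suitable (*see* Lübbecke and Desrosiers [11] for a survey of column generation). The exact method alone removes the factor $\alpha$, but it may have to be called $m$ times just to reach feasibility. *How many exact calls are really needed to remove $\alpha$?*

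To our knowledge this question has not been studied. Klein and Young [10] and Diakonikolas and Kornowski [5] bound the number of calls to a single oracle for linear packing and covering problems. Models with one cheap and one reliable oracle have been considered for other problems, *e.g.* by Eberle *et al.* [7] for matroids.

Our model is as follows. An algorithm may make any number of *weak calls*, to an $\alpha$-oracle, and at most $q$ *strong calls*, to a $\beta$-oracle. Here $\alpha>1$ and $1\le\beta\le\alpha$, and the exact case is $\beta=1$. The algorithm knows $m$, $b$, $\alpha$, $\beta$ and an integer bound $\Delta$ as above, with $3\le\Delta\le m$ (one can always take $\Delta=m$). Its solution may only use columns returned by the oracles. Its worst-case ratio is taken over all instances and all admissible answers. We denote by $\rho(m,\Delta,q)$ the infimum of the worst-case ratios of such algorithms.

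The obvious strategy is to run the greedy heuristic and keep the strong calls for the last $q$ rows. For set covering this gives a ratio of about $\alpha\ln m-(\alpha-\beta)\ln q$. We show in Section 2 that nothing better is possible without row weights (Theorem 1).

With weights, far fewer strong calls are needed. Define

$$R(g)=\beta\ln\Delta+\frac{\alpha-\beta}{\alpha-1}\,\max\{0,\ \alpha\ln g-\ln\Delta\}.\tag{1}$$

In Section 3 we describe a deterministic greedy algorithm with a parameter $g$ between $\Delta^{1/\alpha}$ and $\Delta$. For fixed $\alpha$ and $\beta$ it has ratio $R(g)+O(\ln\ln\Delta)$ and makes $m/g$ strong calls, up to factors logarithmic in $\Delta$ (Theorem 2). In Section 4 we give matching instances. We conclude that, for fixed $\alpha>\beta\ge1$,

$$\rho(m,\Delta,q)=R\big(\min\{\Delta,m/q\}\big)+O(\ln\ln\Delta)$$

(Theorem 3). For example, let $\alpha=2$, $\beta=1$ and $\Delta=m$. With $\sqrt m$ exact calls, the obvious strategy has leading term $\frac32\ln m$. Our algorithm has leading term $\ln m$, and further exact calls cannot lower it. Section 5 contains two illustrations.

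## 2. THE αβGREEDY ALGORITHM AND ITS WORST-CASE RATIO

In this section $(P)$ is a Weighted Set Covering Problem, that is, $A$ is a 0-1 matrix and all demands are 1. A call is *plain* if all weights are 1 and $t$ is the incidence vector of a nonempty set $U$ of rows. These are the calls made by the algorithms of [4] on such a problem.

ALGORITHM 1: αβGreedy

```
x := 0
while the set U of uncovered rows is not empty do
begin
    if |U| > q then k := answer to the plain weak call on U
               else k := answer to the plain strong call on U
    x_k := 1
end.
```

Every iteration covers a new row, so there are at most $q$ strong calls.

THEOREM 1: *Let $1\le q\le m$ and $T=\beta H(q)+\alpha\,(H(m)-H(q))$. On Weighted Set Covering Problems with $m$ rows, αβGreedy has worst-case ratio at most $T+\alpha$. Every algorithm which makes only plain calls, at most $q$ of them strong, has worst-case ratio at least $T$.*

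*Proof:* Let $x^*$ be optimal. When $r$ rows are uncovered, some column of $x^*$ has density at least $r/cx^*$. Hence a weak iteration which reduces this number from $r$ to $r'$ costs at most

$$\alpha\,\frac{r-r'}{r}\,cx^*\le\alpha\min\{1,\ H(r)-H(r')\}\,cx^*.$$

The same holds for a strong iteration, with $\beta$ in place of $\alpha$. All weak iterations except the last end with $r'>q$, and all strong iterations start with $r\le q$. Summation gives the first claim.

For the second claim we duplicate the singletons in the example of Chvátal [3]. Row $i$ has two columns which cover this row only, with costs $\alpha/i$ and $\beta/i$. One more column, of cost 1, covers all rows.

Consider a plain call on $U$, and let $i$ be the largest element of $U$. Since $|U|\le i$, no column has density above $i$. The weak oracle may thus return the singleton of cost $\alpha/i$, and the strong oracle the singleton of cost $\beta/i$. The algorithm then never sees the last column, and it obtains the lower price for at most $q$ rows. At best these are rows $1,\dots,q$, so it pays at least $T$. ■

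In particular, for fixed $\alpha>\beta$, plain calls can only achieve the ratio $(\beta+o(1))\ln m$ when $q\ge m^{1-o(1)}$.

## 3. THE FALLBACK ALGORITHM AND ITS WORST-CASE RATIO

We return to the general problem. Replacing $a_{ij}$ by $\min(a_{ij},b_i)/b_i$ and $b_i$ by 1 changes neither the integer solutions nor the set of available calls. We therefore assume in this section that $0\le a_{ij}\le1$ and $b=\mathbf 1$.

Let $\bar x$ be an optimal solution of the linear relaxation of this problem, and put $LP=c\bar x$. This is a lower bound on the optimal value of $(P)$. Since $\sum_jG_j(u,\mathbf 1)\bar x_j\ge\sum_iu_i$, we have

$$\max_j\ G_j(u,\mathbf 1)/c_j\ \ge\ \sum_i u_i\,\big/\,LP\qquad\text{for all }u\ge0.\tag{2}$$

The idea of the algorithm is to separate the rows according to the cost of covering them on their own. The cheap rows can tolerate slow progress, because those left over at the end are inexpensive to repair. A large entry in an expensive row can only occur in an expensive column, and a good solution contains few such columns. So we want to make a strong call only when its answer is certain to be expensive. A failed weak call, with low caps on the expensive rows, will provide this certainty.

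Three ingredients are borrowed. Exponential row weights are used as in Young [13], the step length is in the spirit of Garg and Könemann [8], and the final row-by-row repair is the alteration step used in [1]. The new ingredients are the concave potential of the second phase and the use of caps to ration the strong calls.

The algorithm starts with one weak call for each row $i$, in which $u$ is the $i$-th unit vector and $t=\mathbf 1$. Let $j(i)$ be the answer, and put

$$z_i=c_{j(i)}/a_{i,j(i)},\qquad Z=\sum_i z_i .$$

Given a parameter $g$ with $\Delta^{1/\alpha}\le g\le\Delta$, let

$$L=\ln\Delta,\qquad \eta=\frac1{2L},\qquad \gamma=(\Delta/g)^{1/(\alpha-1)}.$$

Then $\eta<1/2$ and $1\le\gamma\le g$.

The main routine receives a guess $\lambda\ge Z/(\alpha\Delta)$ for the value of $LP$. It sets

$$\omega_i=\frac{z_i}{\alpha\lambda},\qquad C=\{i:\omega_i\le g/m\},\qquad E=\{i:\omega_i>g/m\}.$$

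For the current vector $x$, let $y=Ax$ and $U=\{i:y_i<1\}$, and define

$$w_i=\begin{cases}\omega_i\,\eta^{\,y_i}& i\in C\cap U,\\ \omega_i\,\eta^{\,\alpha y_i}& i\in E\cap U,\\ 0& i\notin U,\end{cases}\qquad \Phi_C=\sum_{i\in C}w_i,\qquad \Phi_E=\sum_{i\in E}w_i .$$

There are two phases. In both, $u_i=w_i$ and $t_i=1$ for $i\in C$. The following table gives the data of the other rows and the resulting potential $F=\sum_iu_i$.

| | $u_i$ for $i\in E$ | $t_i$ for $i\in E$ | $F$ |
|---|---|---|---|
| Phase 1 | $(g/\Delta)\,w_i$ | $1$ | $(g/\Delta)\,\Phi_E+\Phi_C$ |
| Phase 2 | $\Phi_E^{1/\alpha-1}\,w_i$ | $1/\alpha$ | $\Phi_E^{1/\alpha}+\Phi_C$ |

If $\Phi_E=0$, we take $u_i=0$ on $E$. All these quantities are updated whenever $x$ or the phase changes. To *buy* column $k$ means to increase $x_k$ by

$$h=\Big\lfloor\ \min_{i\in U,\ a_{ik}>0}\ \frac{t_i}{\min(a_{ik},t_i)}\Big\rfloor .$$

Only columns of positive density are bought, so $h$ is well defined and $h\ge1$.

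ALGORITHM 2: Run(λ)

```
x := 0
while F > γ do                                    {Phase 1}
begin
    k := answer to the weak call (u,1)
    if G_k(u,1)/c_k < F/(αλ) then stop and fail
    buy k
end
while F > η do                                    {Phase 2}
begin
    k := answer to the weak call (u,t)
    if G_k(u,t)/c_k < F/(αβλ) then
    begin
        k := answer to the strong call (u,1)
        if G_k(u,1)/c_k < F/(βλ) then stop and fail
    end
    buy k
end
for each row i that is still in U do              {Repair}
    increase x_{j(i)} by ⌈1/a_{i,j(i)}⌉.
```

The complete algorithm, called Fallback, considers the guesses $\lambda_r=(1+\eta)^rZ/(\alpha\Delta)$ for $r=0,\dots,N$, where $N$ is the least integer with $\lambda_N\ge Z$. We shall see that Run($\lambda_N$) does not fail. By bisection, Fallback finds an index $r$ such that Run($\lambda_r$) succeeds and either $r=0$ or Run($\lambda_{r-1}$) has failed. This requires no monotonicity of the outcomes. It returns the solution of Run($\lambda_r$).

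THEOREM 2: *Let $\alpha>1$, $1\le\beta\le\alpha$ and $\Delta^{1/\alpha}\le g\le\Delta$. Fallback computes a feasible solution $x'$ of $(P)$ with*

$$cx'/LP\ \le\ R(g)+\alpha\beta\ln\ln\Delta+O(\alpha\beta).$$

*It makes $O(\alpha m\ln\ln(\alpha\Delta))$ weak calls and*

$$O\Big(\alpha^2\beta\,\frac mg\,\ln\Delta\ \ln\ln(\alpha\Delta)\Big)$$

*strong calls. The implied constants are absolute.*

*Proof of Theorem 2:* We use four lemmas. The first describes what the $m$ initial calls reveal.

LEMMA 1: *For all $i$ and $j$, $c_j\ge a_{ij}z_i/\alpha$. Moreover, $Z/(\alpha\Delta)\le LP\le Z$.*

*Proof:* The first claim is the guarantee of the weak oracle for the $i$-th call. It implies

$$z_i\le\sum_j a_{ij}z_i\bar x_j\le\alpha\sum_{j:\,a_{ij}>0}c_j\bar x_j .$$

Summing over $i$ gives $Z\le\alpha\Delta\,LP$. Finally, taking $1/a_{i,j(i)}$ units of column $j(i)$ for every $i$ gives a fractional solution of cost $Z$. ■

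LEMMA 2: *In either phase, buying column $k$ decreases $F$ by at least $(1-\eta)\,h\,G_k(u,t)$.*

*Proof:* For $i\in U$ let $\delta_i=h\min(a_{ik},t_i)$. Then $y_i$ increases by at least $\delta_i$, and $\delta_i\le t_i$ by the choice of $h$. Also $h\,G_k(u,t)=\sum_{i\in U}u_i\delta_i$.

By concavity, $1-\eta^s\ge(1-\eta)s$ for $0\le s\le1$. As $\alpha\ge1$, every $w_i$ with $i\in U$ decreases by at least $(1-\eta)\delta_iw_i$. This includes the case where row $i$ leaves $U$. It settles Phase 1, and the term $\Phi_C$ in Phase 2.

In Phase 2 we have $\alpha\delta_i\le1$ for $i\in E\cap U$. Hence $\Phi_E$ decreases by an amount

$$D\ \ge\ (1-\eta)\,\alpha\sum_{i\in E\cap U}\delta_iw_i.$$

If $\Phi_E>0$, the concavity of $s\mapsto s^{1/\alpha}$ gives

$$\Phi_E^{1/\alpha}-(\Phi_E-D)^{1/\alpha}\ \ge\ \frac1\alpha\,\Phi_E^{1/\alpha-1}D\ \ge\ (1-\eta)\sum_{i\in E\cap U}u_i\delta_i .$$

If $\Phi_E=0$, the rows of $E$ contribute nothing to either side. ■

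LEMMA 3: *If Run($\lambda$) fails, then $\lambda<LP$. In any run, Phase 1, Phase 2 and the repair cost at most*

$$\frac{\alpha\lambda}{1-\eta}\Big(1+\ln\frac{2g}{\gamma}\Big),\qquad \frac{\alpha\beta\lambda}{1-\eta}\Big(1+\ln\frac{2\gamma}{\eta}\Big)\qquad\text{and}\qquad 2\alpha\lambda,$$

*respectively.*

*Proof:* At either kind of failure, the guarantee of the oracle shows that $G_j(u,\mathbf 1)/c_j<F/\lambda$ for all $j$. By (2), $\lambda<LP$.

Put $\theta=\alpha$ in Phase 1 and $\theta=\alpha\beta$ in Phase 2. Every column bought satisfies

$$G_k(u,t)/c_k\ \ge\ F/(\theta\lambda).\tag{3}$$

For answers of the weak oracle, this is tested by the algorithm. For answers of the strong oracle it follows from $G_k(u,t)\ge G_k(u,\mathbf 1)/\alpha$, which holds because $\min(a,1/\alpha)\ge a/\alpha$ for $0\le a\le1$.

By (3) and Lemma 2, a purchase which lowers the potential from $F$ to $F'$ costs

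$$h\,c_k\ \le\ \frac{\theta\lambda}{1-\eta}\cdot\frac{F-F'}{F}.$$

We bound $(F-F')/F$ by 1 for the last purchase of a phase, and by $\ln(F/F')$ for the others. Before the last purchase, $F$ still exceeds the threshold of the phase, which is $\gamma$ or $\eta$. It remains to bound $F$ at the start of each phase.

Initially $\Phi_C\le g$ and $\Phi_E\le Z/(\alpha\lambda)\le\Delta$, so Phase 1 starts with $F\le2g$. When it is completed, $\Phi_C\le\gamma$ and $\Phi_E\le\gamma\Delta/g=\gamma^\alpha$, so Phase 2 starts with $F\le2\gamma$. This proves the first two bounds.

When Phase 2 is completed, $\Phi_E^{1/\alpha}+\Phi_C\le\eta$. Since $y_i<1$ on $U$,

$$\sum_{i\in U}\omega_i\ \le\ \Big(\frac{\Phi_E^{1/\alpha}}{\eta}\Big)^{\alpha}+\frac{\Phi_C}{\eta}\ \le\ \frac{\Phi_E^{1/\alpha}+\Phi_C}{\eta}\ \le\ 1 .$$

As $\lceil1/a\rceil\le2/a$ for $0<a\le1$, repairing row $i$ costs at most $2z_i=2\alpha\lambda\omega_i$. The third bound follows. ■

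The next lemma is the reason why strong calls are rare.

LEMMA 4: *Every column bought as the answer to a strong call costs more than $\lambda g/(\alpha m)$.*

*Proof:* Let $k$ be such a column. The preceding weak call returned a density below $F/(\alpha\beta\lambda)$. Therefore every column, and in particular $k$, has density below $F/(\beta\lambda)$ for the call $(u,t)$. Thus

$$G_k(u,t)/c_k\ <\ F/(\beta\lambda)\ \le\ G_k(u,\mathbf 1)/c_k .$$

So some entry of column $k$ exceeds its cap. This means that $a_{ik}>1/\alpha$ for some $i\in E$. By Lemma 1,

$$c_k\ \ge\ a_{ik}z_i/\alpha\ =\ a_{ik}\,\lambda\,\omega_i\ >\ \lambda g/(\alpha m).\qquad■$$

We can now complete the proof of Theorem 2. By Lemmas 1 and 3, Run($\lambda_N$) succeeds, and the guess selected by Fallback satisfies $\lambda\le(1+\eta)LP$. The repair step makes the solution $x'$ feasible.

Using $\ln\gamma=(L-\ln g)/(\alpha-1)$ and $\alpha\ln g\ge L$, we obtain

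$$\alpha\ln\frac g\gamma+\alpha\beta\ln\gamma\ =\ \frac{\alpha(\beta-1)}{\alpha-1}\,L+\frac{\alpha(\alpha-\beta)}{\alpha-1}\,\ln g\ =\ R(g).$$

Adding the three bounds of Lemma 3 therefore gives

$$\frac{cx'}{LP}\ \le\ \frac{1+\eta}{1-\eta}\,\big(R(g)+\alpha\beta\ln L+7\alpha\beta\big).$$

The stated ratio follows, because $(1+\eta)/(1-\eta)\le1+2/L$ and $R(g)\le R(\Delta)=\alpha L$.

It remains to count the calls. Since $N=O(\ln^2(\alpha\Delta))$, there are $O(\ln\ln(\alpha\Delta))$ runs.

In a purchase, consider a row $i\in U$ which attains the minimum defining $h$. As $\lfloor s\rfloor>s/2$ for $s\ge1$, its coverage $y_i$ increases by more than $t_i/2\ge1/(2\alpha)$. A run thus makes at most $\lceil2\alpha\rceil m$ purchases, and at most $\lceil2\alpha\rceil m+1$ weak calls.

Every strong call of a run, except possibly the last, leads to a purchase. By Lemma 4 and the bound on the cost of Phase 2, a run makes at most

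$$1+\frac{\alpha^2\beta\,m}{(1-\eta)\,g}\Big(1+\ln\frac{2\gamma}{\eta}\Big)=O\Big(\alpha^2\beta\,\frac mg\,L\Big)$$

strong calls. ■

## 4. THE BEST POSSIBLE WORST-CASE RATIO

We now show that the trade-off achieved by Fallback is optimal up to the second-order term.

THEOREM 3: *Fix $\alpha>\beta\ge1$. For all integers $3\le\Delta\le m$ and $q\ge1$,*

$$\rho(m,\Delta,q)=R(d)+O(\ln\ln\Delta),\qquad\text{where } d=\min\{\Delta,\ m/q\}$$

*and the implied constant depends only on $\alpha$ and $\beta$. The lower bound already holds for Weighted Set Covering Problems, and also for randomized algorithms with unlimited computing time.*

*Proof of Theorem 3:* Write again $L=\ln\Delta$. By (1), $R(g)$ is a nondecreasing function of $\ln g$ with slope at most $\alpha$, and it is constant for $g\le\Delta^{1/\alpha}$.

For the upper bound, choose $K\ge1$, depending only on $\alpha$ and $\beta$, such that Fallback makes at most $KL^2m/g$ strong calls.

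If $KL^2m/q\le\Delta$, then $d=m/q$, and we apply Theorem 2 with $g=\max\{\Delta^{1/\alpha},KL^2d\}$. There are at most $q$ strong calls, and $R(g)\le R(d)+\alpha\ln(KL^2)$.

Otherwise $d\ge\Delta/(KL^2)$, so that $R(d)\ge\alpha L-O(\ln L)$. We then apply Theorem 2 with $g=\Delta$ and with the weak oracle playing both roles. This gives the ratio $\alpha L+O(\ln L)$ without any strong call.

For the lower bound we may assume that $\Delta$ is large. We need the standard random example of an integrality gap, whose proof we include for completeness.

LEMMA 5: *There is an absolute constant $K_0$ with the following property. For every integer $s\ge3$, some Weighted Set Covering Problem $\Gamma_s$ with $s$ rows has a fractional cover of cost at most 1, while each of its integer covers costs at least $\ln s-K_0\ln\ln s$.*

*Proof:* By increasing $K_0$, we may assume that $s$ is large. Let $f=\lceil\ln s\rceil^2$ and $\tau=\ln s-5\ln\ln s$. Take $f^2$ columns of cost $1/f$. Each row independently chooses a uniformly random set of $f$ columns which cover it. Giving every column the value $1/f$ yields a fractional cover of cost 1.

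A fixed set of at most $\tau f$ columns misses a given row with probability at least

$$\prod_{l=0}^{f-1}\Big(1-\frac{\tau f}{f^2-l}\Big)\ \ge\ \Big(1-\frac{\tau}{f-1}\Big)^f\ \ge\ e^{-\tau-2}.$$

The last step holds for large $s$, since $\tau^2\le f$ and $\ln(1-v)\ge-v-v^2$ for $0\le v\le1/2$. The set is therefore a cover with probability at most $\exp(-se^{-\tau-2})=\exp(-e^{-2}\ln^5s)$.

There are only $2^{f^2}=\exp(O(\ln^4s))$ sets of columns. With positive probability, no set of cost at most $\tau$ is a cover. ■

Let $\mu,\nu\ge0$, not both zero, satisfy

$$\mu+\nu\le\beta,\qquad \mu+\alpha\nu\le\alpha,\tag{4}$$

and put

$$p=\lfloor m/\Delta\rfloor,\qquad s=\lfloor\Delta/2\rfloor,\qquad g=\lfloor d/(12L)\rfloor .$$

We only take $\nu>0$ when $g\ge3$. In that case we let $r=\lfloor s/g\rfloor\ge1$.

The instance has $p$ disjoint *blocks* of rows. Each block consists of a *core* of $s$ rows and of $r$ *groups* of $g$ rows. The core is omitted if $\mu=0$, and the groups are omitted if $\nu=0$. There are three kinds of columns.

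- *Block columns.* Each block is covered by one column of cost 1.
- *Group columns.* Each group is covered by one column of cost $\nu/r$.
- *Ordinary columns.* Each core carries a copy of $\Gamma_s$, with costs multiplied by $\mu$. Each group carries a copy of $\Gamma_g$, with costs multiplied by $\alpha\nu/r$. Each row outside the blocks has a singleton column of cost $\varepsilon/m$, where $\varepsilon>0$.

No column covers more than $\Delta$ rows, and the optimal value is at most $p+\varepsilon$.

The weak oracle always returns a densest ordinary column. The strong oracle always returns a densest column among the ordinary and group columns.

Let us check that these answers are admissible. For 0-1 data, $G_j(u,t)=\sum_iu_it_ia_{ij}$ is linear in the column. Suppose that a family of columns covers the rows of column $j$ fractionally at cost at most $\theta c_j$. Then, for every call, some member of the family has at least $1/\theta$ times the density of $j$. Now:

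- ordinary columns cover a group fractionally at cost at most $\alpha\cdot\nu/r$;
- ordinary columns cover a block fractionally at cost at most $\mu+\alpha\nu\le\alpha$;
- ordinary and group columns cover a block fractionally at cost at most $\mu+\nu\le\beta$.

So the two oracles are indeed an $\alpha$-oracle and a $\beta$-oracle.

In any execution of any algorithm, no block column is generated, and at most $q$ group columns are. If $\nu>0$, the number of groups is

$$pr\ \ge\ \frac{m}{2\Delta}\cdot\frac{\Delta}{6g}\ \ge\ \frac{mL}{d}\ \ge\ qL .$$

Hence all cores, and a fraction at least $1-1/L$ of the groups, must be covered by ordinary columns. We apply Lemma 5 to each of them. Here $\ln s\ge L-\ln3$ and, if $\nu>0$, $\ln d-\ln(24L)\le\ln g\le L$. Letting $\varepsilon$ tend to 0, we find

$$\rho(m,\Delta,q)\ \ge\ \mu L+\alpha\nu\ln d-O(\ln L).\tag{5}$$

We use two solutions of (4):

$$(\mu_1,\nu_1)=(\beta,\,0),\qquad (\mu_2,\nu_2)=\Big(\frac{\alpha(\beta-1)}{\alpha-1},\ \frac{\alpha-\beta}{\alpha-1}\Big).$$

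The second satisfies both inequalities with equality. By (1),

$$R(d)=\max\{\mu_1L,\ \ \mu_2L+\alpha\nu_2\ln d\}.$$

If $g\ge3$, both solutions are allowed, and (5) gives the lower bound. If $g<3$, then $d<36L$, so $R(d)\le\beta L+O(\ln L)$ and the first solution suffices. ■

For $\Delta=m$, Theorem 3 is the formula stated in the abstract. It shows that, for fixed $\alpha>\beta\ge1$, the ratio $(\beta+o(1))\ln m$ can be achieved if and only if

$$q\ \ge\ m^{1-1/\alpha-o(1)}.$$

The exponent depends on the weak oracle alone. Below this threshold, the saving with respect to $\alpha\ln m$ is, to leading order, $\alpha/(\alpha-1)$ times the saving available with plain calls.

## 5. APPLICATIONS

We give two illustrations of Theorem 2, both with $\beta=1$, $\Delta=m$ and $g=m^{1/\alpha}$.

Consider first the cutting stock problem with several raws of different costs, as in [4]. For a given raw, the call $(u,t)$ is a bounded knapsack problem. Final $i$ contributes $\lfloor t_i\rfloor$ items of profit $u_i$ and one item of profit $u_i(t_i-\lfloor t_i\rfloor)$. The usual greedy knapsack heuristic, combined with the best single item, provides a 2-oracle. Fallback then has ratio $\ln m+2\ln\ln m+O(1)$, whatever the demands, and the knapsack problem of each raw is solved exactly only $O(\sqrt m\,\ln m\ln\ln m)$ times. This is a statement about generic column generation. Theorem 3 does not restrict algorithms which exploit the special structure of cutting patterns.

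Consider next set covering with conflicts. We are given sets of rows with costs, and a graph on the rows with maximum degree $k\ge2$, where $k$ is fixed. A column is a stable subset of one of the given sets, and has the cost of that set. The subproblem amounts to one maximum weight stable set problem per set. Selecting vertices by decreasing weight gives a $k$-oracle, and the bound of [4] is then $kH(A_{\max})$, which can be as large as $kH(m)$. Fallback achieves $(1+o(1))\ln m$, while only $O(m^{1-1/k}\ln m\ln\ln m)$ of its calls require an exact stable set solver.

Our bounds leave the term of order $\ln\ln\Delta$ undetermined, and they need not match when $\alpha$ grows with $m$. We also do not know the best ratio when three or more oracles are available, each with its own budget.
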